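# The Price of Threshold Acceptance Policies in Conference Peer Review

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conference must turn several reviews into one decision. The natural rule is a threshold policy, which accepts a paper when its posterior expected quality clears a bar. In the resubmission game of Zhang, Yu, Schoenebeck, and Kempe, this rule minimizes the review burden when each submission receives one review. Their example with two reviews exhibits a policy that does about 0.7% better. We determine how large the loss can be when authors know their papers' quality, policies are memoryless, and each submission receives $m$ i.i.d. reviews with monotone likelihood ratios. Let $\rho$ be the expected number of submissions that makes an author indifferent about submitting. The worst-case ratio between the burden of the best threshold policy and that of the best policy attracting the same papers lies between $\rho^{1-1/m}$ and $(2-1/m)\rho^{1-1/m}$. Merely refining the score scale can raise the burden of threshold policies by a factor of the same order. In contrast, with finitely many qualities and scores, one policy is within a factor $1+\ln\rho$ of the least burden at maximum conference quality, simultaneously for all priors with a given conference value. For fixed $m$ and $\rho\to\infty$, the best such factor is $\Theta(\log\rho/\log\log\rho)$ for $m=2$ and $\Theta(\log\rho)$ for $m\ge3$.

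## 1. Introduction

Much of the work of reviewers goes into papers that have been reviewed before. Zhang, Yu, Schoenebeck, and Kempe (2023), henceforth ZYSK, explain this with a game between a conference and its authors. Since rejected papers return, the conference can keep out a weak paper only by making its author unwilling to wait. A borderline paper must therefore face an acceptance probability of at most $1/\rho$ per round, where $\rho$ grows with the prestige of the conference and the patience of authors. Good papers are rejected as a side effect, and their resubmissions create extra work.

How much extra work depends on how reviews are combined. ZYSK mainly analyze policies that rank submissions by posterior expected quality and accept above a threshold. With one review per submission, they prove that these policies minimize the burden and that more informative reviews never hurt. Both statements fail with two reviews. For the first, they give an example in which the burdens are proportional to $24/19+144/85$ and $24/19+72/43$, a difference of about 0.7%. For the second, they report numerical counterexamples.

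One might hope that both results extend to several reviews up to a small factor. We ask:

- How much larger than necessary can the burden of a threshold policy be?
- How much harm can more informative reviews do?
- How close to optimal can one policy be for all distributions of paper quality at once?

### 1.1. Summary of Results

Throughout, authors know their papers' quality, policies are memoryless, and the $m$ reviews of a submission are i.i.d. with monotone likelihood ratios. All policies being compared use the same $m$.

*Threshold Policies.* First, the worst-case loss of threshold policies is $\rho^{1-1/m}$, up to a factor smaller than two (Propositions 1–3). The lower bound holds in both the categorical and the continuous model of ZYSK. In the categorical model it needs only three qualities. There it applies to every policy that is monotone in posterior expected quality, and to every positive level of conference quality if burden is measured per unit of quality.

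Second, the same bounds describe the worst-case harm that better reviews can do under threshold policies (Corollary 1).

*Prior-Free Policies.* Third, we consider a conference in the categorical model that wants exactly the positive-quality papers. It knows the review distributions and $\rho$, but nothing else about the prior. We determine the order of the factor that it must lose (Propositions 4 and 5).

| Reviews per submission | Best threshold policy, prior known | Best policy, prior unknown |
|---|---|---|
| $m=1$ (ZYSK) | $1$ | $1$ |
| $m=2$ | $\Theta(\sqrt\rho)$ | $\Theta(\log\rho/\log\log\rho)$ |
| fixed $m\ge3$ | $\Theta(\rho^{1-1/m})$ | $\Theta(\log\rho)$ |

The entries are worst-case ratios to the optimal burden as $\rho\to\infty$. In this sense, ranking by expected quality costs exponentially more than not knowing the prior.

### 1.2. Related Work

The closest work is ZYSK, especially their appendix on the optimality of threshold policies. The model and the questions about thresholds and review quality come from there. We know of no earlier worst-case analysis of either loss. Zhang, Schoenebeck, and Su (2023) reduce the review burden in another way, by asking authors to rank their own papers.

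ZYSK view an acceptance policy as a test of size $1/\rho$, and derive their one-review result from the theorem of Karlin and Rubin (1956). We use the same view. Tests that deter strategic applicants are also studied by Tetenov (2016), Bates et al. (2022), and Chugg, Ghosh, and Ramdas (2026).

It is classical that uniformly most powerful one-sided tests for all sample sizes essentially require an exponential family (Pfanzagl 1968). Likewise, no method of combining $p$-values is always best (Birnbaum 1954, Heard and Rubin-Delanchy 2018). Section 4 measures this failure as a ratio of powers. The rules that use the best review and the product of percentiles are due to Tippett (1931) and Fisher (1932), respectively.

The mixing weights in Proposition 4(a) are a standard device in competitive analysis; see Ball and Queyranne (2009). Lemma 2 combines the inequalities of Harris (1960) and Loomis and Whitney (1949). For other quantitative forms of Harris's inequality, see Talagrand (1996) and Kalai, Keller, and Mossel (2016).

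## 2. Model

We use ZYSK's model with noiseless authors and unlimited resubmissions.

### 2.1. Qualities and Reviews

A paper's quality $Q$ is drawn from a prior $p$ and is known to its author. Each submission of a paper of quality $q$ receives $m$ independent real scores from a distribution $\beta_q$. These distributions have full support on a common score set. They satisfy the *monotone likelihood ratio* (MLR) property: $\beta_{q'}(s)/\beta_q(s)$ is strictly increasing in $s$ whenever $q'>q$.

In the *categorical model*, there are finitely many qualities and scores. In the *continuous model*, $p$ has a positive density on $\mathbb R$ and a finite mean. A score is then $q$ plus independent noise with a positive continuous density. Centering the noise only translates the scores, so we do not insist on it.

### 2.2. Acceptance Policies

A *policy* $\phi$ maps the current round's score vector $\mathbf s$ to an acceptance probability. Let $P(\phi,q)$ be the resulting chance that a submission of quality $q$ is accepted.

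Let $U(\mathbf s)=\mathbb E[Q\mid\mathbf s]$, computed under $p$. A policy is *monotone* if $\phi(\mathbf s)$ is a nondecreasing function of $U(\mathbf s)$. A *threshold policy* accepts if $U>\tau$, rejects if $U<\tau$, and accepts with a fixed probability $r$ if $U=\tau$. We use one lemma from ZYSK: under MLR and any nondegenerate prior, $U$ is strictly increasing in each score.

### 2.3. Author Decisions and Review Burden

Authors discount by $\eta\in(0,1)$ per round and have an outside option worth $1$. Acceptance is worth the *conference value* $V$, which is $1$ plus the average quality of accepted papers. Submitting until acceptance yields $VP/(1-\eta+\eta P)$, where $P=P(\phi,q)$. For $V>1$, define

$$\rho=\frac{V-\eta}{1-\eta},\qquad \alpha=\frac1\rho .$$

In equilibrium, an author submits until acceptance if $P>\alpha$ and never submits if $P<\alpha$. As in ZYSK, the conference may prescribe how ties are broken. If a mass $n_q$ of papers of quality $q$ is submitted, the *conference quality* and the *review burden* are

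$$U^{(c)}=\sum_q n_q\,q,\qquad R=m\sum_q \frac{n_q}{P(\phi,q)},$$

with integrals in the continuous model.

A *target* with *borderline quality* $\theta$ prescribes that all papers above $\theta$ are submitted, none below $\theta$, and a fraction in $[0,1)$ of those at $\theta$. It determines $U^{(c)}$, $V$ and $\rho$, and we require $V>1$. The *quality-maximizing target* consists of exactly the positive-quality papers.

A policy *implements* a target if the target is an equilibrium under it. The authors' best response gives two facts.

- **(F1)** If $\phi$ implements the target, then $P(\phi,\theta)\le\alpha$. Equality holds in the continuous model, where $P(\phi,\cdot)$ is continuous.
- **(F2)** If $P(\phi,\theta)=\alpha$ and $P(\phi,\cdot)$ is nondecreasing, then $\phi$ implements the target.

By (F1), no implementing policy accepts quality $q$ with probability above

$$\pi(q)=\max\{P(\phi,q):P(\phi,\theta)\le\alpha\}.$$

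### 2.4. Reviews as Percentiles

Fix a target. The *percentile* of a score $s$ is $\Pr_\theta[S>s]+\xi\Pr_\theta[S=s]$, where $\xi$ is an independent uniform variable on $[0,1]$. Small percentiles are good. Under quality $\theta$, the percentile is uniform. Under quality $q$, its density $f_q$ is the ratio $\beta_q/\beta_\theta$ at the corresponding score. By MLR, $f_q$ is nonincreasing for $q\ge\theta$, and the percentile is stochastically decreasing in $q$.

We may therefore regard a policy as a function $\phi:[0,1]^m\to[0,1]$, with

$$P(\phi,q)=\int\phi\,F_q,\qquad F_q(\mathbf x)=\prod_i f_q(x_i).$$

By (F2), every coordinatewise nonincreasing $\phi$ with integral $\alpha$ implements the target. For $q>\theta$, the Neyman–Pearson lemma says that $\pi(q)$ is attained by a nondecreasing function of $F_q$ with integral $\alpha$. We call this policy $\psi_q$. It implements the target.

A set $A\subseteq[0,1]^m$ is a *down-set* if its indicator is coordinatewise nonincreasing. It is *symmetric* if it is invariant under permuting coordinates. We write $|A|$ for its volume and identify $A$ with the policy that accepts on $A$.

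## 3. Threshold Policies: Review Burden and Review Quality

### 3.1. An Upper Bound

**Proposition 1.** *In either model, every target is implemented by a threshold policy $\phi$ with*

$$P(\phi,q)\ge\frac{\pi(q)}{(2-1/m)\,\rho^{1-1/m}}\qquad\text{for all }q\ge\theta .$$

*Hence its burden is at most $(2-1/m)\rho^{1-1/m}$ times that of any policy implementing the target.*

At $m=1$ the factor is $1$, which recovers the result of ZYSK. The proof rests on two lemmas.

**Lemma 1.** *Suppose that $|A\cap B|\ge\kappa|B|$ for every symmetric down-set $B$ with $|B|\le\alpha$. Then $P(A,q)\ge\kappa\,\pi(q)$ for all $q\ge\theta$.*

**Lemma 2.** *If $A,B\subseteq[0,1]^m$ are symmetric down-sets of volume at most $\alpha$, then*

$$|A\cap B|\ge\frac{m}{2m-1}\,\alpha^{-1/m}|A||B|.$$

All three proofs are in Section EC.1. The idea is that a small down-set contains only vectors with at least one very good review. Symmetry then forces two such sets to overlap.

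### 3.2. Matching Lower Bounds

In this subsection, fix any $m\ge2$, $V>1$, $\eta\in(0,1)$ and $\varepsilon\in(0,1)$, and let $\rho=(V-\eta)/(1-\eta)$. In each instance below, the quality-maximizing target has conference value $V$.

**Proposition 2.** *There is a categorical instance with three qualities, and a policy attaining the maximum conference quality $U^*$ with burden $R^*$, for which the following holds. Every equilibrium of a monotone policy with $U^{(c)}>0$ satisfies*

$$\frac{R}{U^{(c)}}\ge(1-\varepsilon)\,\rho^{1-1/m}\,\frac{R^*}{U^*}.$$

The proof is in Section EC.2. In the instance, good papers differ from borderline papers in that they almost never get the lowest score. A rule that gives each reviewer a veto therefore accepts nearly all good papers in their first round.

The posterior mean, however, mostly reflects whether a paper is borderline or even worse. That distinction shows up in the paper's *highest* score. So a monotone policy looks for an enthusiastic reviewer, and good papers wait many rounds to find one.

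**Remark 1.** Computing the posterior from the pool of submitted papers does not remove the loss at the quality-maximizing target. See the end of Section EC.2.

The loss persists if we compare only with monotone policies, as ZYSK do, or if we require additive noise.

**Proposition 3.** *Among policies implementing the quality-maximizing target, the following hold.*

*(a) In some categorical instance with three qualities and three scores, every threshold policy has at least $\frac{1-\varepsilon}{2}\rho^{1-1/m}$ times the burden of some monotone policy.*

*(b) In some continuous instance, every threshold policy has at least $(1-\varepsilon)\rho^{1-1/m}$ times the burden of some policy.*

The proof is in Section EC.3.

### 3.3. How Much Can Better Reviews Hurt?

One review system *Blackwell dominates* another if a score of the second can be simulated from a score of the first without knowing the quality.

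**Corollary 1.** *Replace one MLR review system by an MLR system that Blackwell dominates it. The least burden of a threshold policy implementing a given target grows by a factor of at most $(2-1/m)\rho^{1-1/m}$. For every $m\ge2$, $\rho>1$ and $\varepsilon\in(0,1)$, it can grow by a factor of at least $(1-\varepsilon)\rho^{1-1/m}$.*

*Proof.* Any old policy can be simulated with the new reviews, so Proposition 1 gives the upper bound.

For the lower bound, take the instance of Proposition 2 and merge all scores except the lowest. The probability of the merged score is strictly increasing in quality, so the two-score system has MLR. The policy with burden $R^*$ accepts exactly when no review has the lowest score. In the two-score system, this vector uniquely maximizes $U$, so that policy is a threshold policy. Restoring the original scores makes Proposition 2 apply. ∎

## 4. Prior-Free Policies: One, Two, and Three Reviews

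We now work in the categorical model. Fix $V>1$, $\eta$, a finite set of nonzero qualities of both signs, and their review distributions. Call a prior *admissible* if it has full support and $1+\mathbb E[Q\mid Q>0]=V$.

For all admissible priors, the quality-maximizing target has the same $\rho$ and the same borderline quality $\theta$, namely the largest negative quality. It is therefore implemented by the same policies. Such a policy is *$C$-competitive* if, under every admissible prior, its burden is at most $C$ times the least burden of an implementing policy.

### 4.1. Logarithmic Guarantees

**Proposition 4.** *(a) For every $m$, there is a $(1+\ln\rho)$-competitive policy.*

*(b) For $m=2$, let $\ell>1$ solve $\ell=1+\ln\rho+\ln\ell$. The policy that accepts when the product of the two percentiles is at most $\alpha/\ell$ is competitive with factor*

$$\frac{\ell}{1+\ln\ell}=(1+o(1))\frac{\ln\rho}{\ln\ln\rho}.$$

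*Proof.* (a) Let $q_1<\dots<q_K$ be the positive qualities. Put $\pi_j=\pi(q_j)$ and $\pi_0=0$. For $i\le j$ we have $P(\psi_{q_i},q_j)\ge\pi_i$. In particular, $\alpha\le\pi_1\le\dots\le\pi_K\le1$. Let

$$c_i=1-\frac{\pi_{i-1}}{\pi_i},\qquad Z=\sum_i c_i\le1+\ln\frac{\pi_K}{\pi_1}\le1+\ln\rho .$$

The policy $\phi=Z^{-1}\sum_i c_i\psi_{q_i}$ implements the target. It satisfies $P(\phi,q_j)\ge Z^{-1}\sum_{i\le j}c_i\pi_i=\pi_j/Z$ for every $j$, as required.

(b) A product of two independent uniform variables has distribution function $H(z)=z(1+\ln(1/z))$. Hence the down-set $A=\{x_1x_2\le\alpha/\ell\}$ has volume $\alpha$ and implements the target.

Let $B$ be a down-set with $0<|B|\le\alpha$, and let $b(x)$ be its height above $x$. For a uniform point $(X_1,X_2)$ of $B$, the variables

$$Y_1=\frac1{|B|}\int_0^{X_1}b,\qquad Y_2=\frac{X_2}{b(X_1)}$$

are independent and uniform. Since $b$ is nonincreasing, $X_1X_2=X_1b(X_1)Y_2\le\alpha Y_1Y_2$. Thus $|A\cap B|\ge H(1/\ell)|B|$, and Lemma 1 completes the proof. ∎

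Under both policies, raising a score never hurts a paper. Moreover, both guarantees hold for the expected number of rounds of each positive quality separately.

### 4.2. The Guarantees Are Tight

**Proposition 5.** *There is an absolute constant $c>0$ with the following property. For every $m\ge2$, and all $V,\eta$ with $\rho$ sufficiently large in terms of $m$, there are finite sets of qualities and scores with MLR review distributions such that every $C$-competitive policy has*

$$C\ge c\,\frac{\ln\rho}{\ln\ln\rho}\quad\text{if }m=2,\qquad\qquad C\ge c\ln\rho\quad\text{if }m\ge3 .$$

The proof is in Section EC.4. We arrange that a borderline paper produces each score vector with sum $N$ with probability exactly $\alpha$. The conference can thus afford to accept only one such vector, or a lottery over them. Each good quality favors different vectors, so no lottery suits them all.

The difficulty is that the qualities must form a single MLR chain. With two reviews, the vectors with sum $N$ lie on a line, and the favorite moves once along it as quality increases. With three reviews, they fill a triangle, which the favorite can traverse row by row.

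## 5. Discussion and Conclusion

### 5.1. Implications

*What Reviews Are For.* When authors know their papers and may resubmit, acceptance decisions serve to deter the borderline paper while delaying the others as little as possible. What matters is how well the reviews separate a submission from that borderline paper. The posterior mean also responds to other distinctions, and these can be expensive.

*Finer Score Scales.* Extra information cannot hurt a conference that is free to ignore it. It can badly hurt one that is committed to ranking by expected quality. The scale and the decision rule should be chosen together.

### 5.2. Limitations and Future Directions

Our lower bounds concern worst cases. With Gaussian noise, the average score is sufficient and threshold policies are optimal for every $m$, so ZYSK's Gaussian examples are unaffected. We have not estimated the loss on real review data.

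The bounds of Section 3 are meaningful at modest parameters: $V=3$, $\eta=0.7$ and $m=3$ give $\rho^{1-1/m}>3.8$. Proposition 5, in contrast, is asymptotic and has a small constant. We do not know whether it holds under additive noise. Authors who learn from reviews and policies with memory are outside our analysis.

## References

Ball, M., and Queyranne, M. (2009). Toward robust revenue management: Competitive analysis of online booking. *Operations Research* 57.

Bates, S., Jordan, M., Sklar, M., and Soloff, J. (2022). Principal-agent hypothesis testing. arXiv:2205.06812.

Birnbaum, A. (1954). Combining independent tests of significance. *J. Amer. Statist. Assoc.* 49.

Chugg, B., Ghosh, A., and Ramdas, A. (2026). Principal-agent hypothesis testing under adaptive experimentation. arXiv:2610.38872.

Fisher, R. (1932). *Statistical Methods for Research Workers*, 4th ed.

Harris, T. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

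Heard, N., and Rubin-Delanchy, P. (2018). Choosing between methods of combining $p$-values. *Biometrika* 105.

Kalai, G., Keller, N., and Mossel, E. (2016). On the correlation of increasing families. *J. Combin. Theory A* 144.

Karlin, S., and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.* 27.

Loomis, L., and Whitney, H. (1949). An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* 55.

Pfanzagl, J. (1968). A characterization of the one parameter exponential family by existence of uniformly most powerful tests. *Sankhyā A* 30.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica* 16.

Tetenov, A. (2016). An economic theory of statistical testing. cemmap working paper.

Tippett, L. (1931). *The Methods of Statistics*.

Zhang, Y., Schoenebeck, G., and Su, W. (2023). Eliciting honest information from authors using sequential review. arXiv:2311.14619.

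Zhang, Y., Yu, F.-Y., Schoenebeck, G., and Kempe, D. (2023). A system-level analysis of conference peer review. arXiv:2303.09020.

## Appendix: Additional Proofs

Throughout, $a=\alpha^{1/m}$ and $v=V-1$. Note that $a/\alpha=\rho^{1-1/m}$.

### EC.1. Proof of Proposition 1

*Proof of Lemma 1.* Each set $B_y=\{F_q>y\}$ is a symmetric down-set. Any policy with $\int\phi\le\alpha$ satisfies

$$P(\phi,q)=\int_0^\infty\Big(\int_{B_y}\phi\Big)dy\le\int_0^\infty\min(\alpha,|B_y|)\,dy .$$

If $|B_y|>\alpha$, shrinking $B_y$ toward the origin gives a symmetric down-set of volume $\alpha$ inside it. Hence $|A\cap B_y|\ge\kappa\min(\alpha,|B_y|)$ for every $y$. Integrating over $y$ gives the claim. ∎

*Proof of Lemma 2.* For $m=1$ the sets are nested and the claim is immediate. Assume $m\ge2$ and $|A|,|B|>0$. We use two published inequalities.

- *Harris:* two down-sets of a cube are nonnegatively correlated under the uniform distribution.
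- *Loomis–Whitney:* a bounded measurable $E\subset\mathbb R^m$ with projections $E_1,\dots,E_m$ onto the coordinate hyperplanes satisfies $|E|^{m-1}\le\prod_i|E_i|$.

Let $A_t=\{\mathbf y\in[t,1]^{m-1}:(t,\mathbf y)\in A\}$. Its volume is nonincreasing in $t$. Splitting according to the smallest coordinate gives

$$G(t):=|A\cap[t,1]^m|=m\int_t^1|A_u|\,du .$$

Since $A$ is a symmetric down-set, every projection of $A\cap[t,1]^m$ equals $A_t$. Loomis–Whitney gives $|A_t|\ge G(t)^{1-1/m}$. Thus $(G^{1/m})'\le-1$ almost everywhere on $\{G>0\}$, and

$$\frac{G(t)}{|A|}\le\Big(1-\frac t{|A|^{1/m}}\Big)_+^m\le\Big(1-\frac ta\Big)_+^m .$$

So the nonincreasing probability density $g_A(t)=m|A_t|/|A|$ is stochastically dominated by the nonincreasing density $g(t)=\frac ma(1-t/a)_+^{m-1}$. The same holds for $g_B$. Applying the two dominations in turn,

$$\int g_Ag_B\ge\int g\,g_B\ge\int g^2=\frac{m^2}{(2m-1)a}.$$

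Harris's inequality in $[t,1]^{m-1}$, a cube of volume at most $1$, gives $|A_t\cap B_t|\ge|A_t||B_t|$. Therefore

$$|A\cap B|=m\int_0^1|A_t\cap B_t|\,dt\ge\frac{|A||B|}m\int g_Ag_B\ge\frac{m\,|A||B|}{(2m-1)a}.\qquad∎$$

*Proof of Proposition 1.* Choose $\tau$ and $r$ so that the threshold policy has $P(\phi,\theta)=\alpha$. We claim that some symmetric down-set $A$ has the same acceptance probability for every quality.

In the continuous model, take $A=\{U>\tau\}$. Ties have probability zero because $U$ is strictly increasing in each score.

In the categorical model, each score vector corresponds to a box of percentiles on which every $F_q$ is constant. Put the whole box in $A$ if $U>\tau$. If $U=\tau$, put in the box shrunk by the factor $r^{1/m}$ toward its lower corner. Decreasing coordinates either stays in the same box or strictly increases $U$, so $A$ is a down-set. It is symmetric because $U$ is.

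Thus $|A|=\alpha$ and $\phi$ implements the target. By Lemma 2, Lemma 1 applies with $\kappa=\frac m{2m-1}\alpha^{1-1/m}$. ∎

### EC.2. Proof of Proposition 2

*The instance.* The qualities are $-2,-1,v$, with prior probabilities $\frac{1-\delta}2,\frac{1-\delta}2,\delta$. The scores are $0,\dots,k$. Let

$$\beta_{-1}=\Big(1-a,\frac ak,\dots,\frac ak\Big),\qquad \beta_{-2}(s)\propto\beta_{-1}(s)\,e^{-(m+1)^s},$$

$$\beta_v\propto(\zeta,\,1+\zeta,\,1+2\zeta,\dots,1+k\zeta).$$

For small $\zeta>0$, this family has MLR. Let $\gamma$ be the total variation distance between $\beta_v$ and the uniform distribution $\nu$ on $\{1,\dots,k\}$. Choose $k$ large and then $\zeta$ small, so that $m/k+m\gamma\le\varepsilon\alpha/a$.

At $\delta=0$, the posterior mean is a strictly increasing function of $\sum_i(m+1)^{s_i}$. This sum is strictly larger for a vector with a larger top score. There are finitely many vectors, so for small $\delta>0$,

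$$\max_i s_i>\max_i s_i'\quad\Longrightarrow\quad U(\mathbf s)>U(\mathbf s').\tag{1}$$

Fix such a $\delta$ that also satisfies $\delta v<(1-\delta)/2$.

*The veto policy.* Let $\phi^*$ accept when no score is $0$. Then $P(\phi^*,-1)=a^m=\alpha$, so $\phi^*$ implements the quality-maximizing target by (F2). Also $P(\phi^*,v)\ge1-m\gamma\ge1-\varepsilon$. Hence

$$\frac{R^*}{U^*}\le\frac m{(1-\varepsilon)v}.\tag{2}$$

*Monotone policies.* Let $\phi$ be monotone, and let $\phi_j$ be its largest value on vectors with top score $j$. By (1), $\phi_{j-1}\le\phi(\mathbf s)\le\phi_j$ whenever $\mathbf s$ has top score $j\ge1$.

Under $\nu$, the top score is $j$ with probability $\mu_j=\int_{(j-1)/k}^{j/k}mz^{m-1}dz\le m/k$. Under $\beta_{-1}$, this probability is

$$\int_{(j-1)/k}^{j/k}am(1-a+az)^{m-1}dz\ge a\mu_j .$$

It follows that

$$P(\phi,v)\le m\gamma+\sum_{j=1}^k\mu_j\phi_j\le m\gamma+\frac mk+\sum_{j=1}^k\mu_j\phi_{j-1}\le\frac{\varepsilon\alpha+P(\phi,-1)}a.\tag{3}$$

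*Equilibria.* Consider an equilibrium under $\phi$ with $U^{(c)}>0$. Its conference value $V'$ lies in $(1,V]$, so $\alpha'=(1-\eta)/(V'-\eta)\ge\alpha$. Some papers of quality $-1$ are not submitted, since otherwise $U^{(c)}<0$. Hence $P(\phi,-1)\le\alpha'$, and (3) gives $P(\phi,v)\le(1+\varepsilon)\alpha'/a$.

Since $\phi$ is nondecreasing in each score, the lower qualities obey the same bound. The submitted mass is $U^{(c)}/(V'-1)$, so

$$\frac R{U^{(c)}}\ge\frac{ma}{(1+\varepsilon)\,\alpha'(V'-1)}\ge\frac{ma}{(1+\varepsilon)\,\alpha v}.$$

The last step uses that $(V'-1)/(V'-\eta)$ increases with $V'$. Dividing by (2) gives the factor $\frac{1-\varepsilon}{1+\varepsilon}\rho^{1-1/m}$. Running the construction with $\varepsilon/2$ proves the proposition. ∎

*Proof of Remark 1.* Split $v$ into two equally likely qualities $v\pm\omega$, with $\beta_{v-\omega}=\beta_v$ and $\beta_{v+\omega}(s)\propto\beta_v(s)e^{\omega(m+1)^s}$. This preserves MLR and $V$. At the quality-maximizing target, the pool consists of these two qualities, so its posterior mean satisfies (1). As $\omega\to0$, both review distributions tend to $\beta_v$. Thus (2) and (3) hold in the limit, and (F1) gives the same ratio. ∎

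### EC.3. Proof of Proposition 3

Let $h(z)=1-(1-z)_+^m$, and let $t$ solve $h(t)=\alpha$. Concavity gives $h(zt)\le z\alpha$ for $z\ge1$. Also $t<a$, since $h(a)\ge a>\alpha$.

**(a)** Use the qualities and prior of Section EC.2 with scores $0,1,2$. Set

$$\beta_{-1}=(1-a,\;a-t,\;t),\qquad\beta_v\propto\big(\zeta(1-a),\;a-t,\;(1+\zeta)t\big),$$

and define $\beta_{-2}$ as before. For $\zeta\in(0,1)$ this family has MLR, and (1) holds for small $\delta$.

Let $E$ be the set of vectors containing a $2$. It has probability $\alpha$ under quality $-1$. By (1) and (F1), an implementing threshold policy accepts only within $E$. As $\zeta\to0$, it therefore accepts quality $v$ with probability at most $h(t/a)+o(1)\le\alpha/a+o(1)$.

Now let $E'=E\cup\{(1,\dots,1)\}$. Every vector in $E'$ has strictly larger $U$ than every vector outside it. Under quality $-1$, the probability of $E'$ lies in $[\alpha,2\alpha]$. So accepting on $E'$ with a suitable constant probability in $[1/2,1]$ is a monotone policy that satisfies (F2). It accepts quality $v$ with probability at least $1/2-o(1)$. Only quality $v$ is submitted, so the claim follows.

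**(b)** Choose $\lambda>0$ with $e^{-\lambda v}=a$. For parameters $k,\sigma>0$, let the noise density be proportional to

$$\exp\big(-\lambda z-\sigma e^{kz}-\min(z,0)^2/\sigma\big).$$

It is positive, continuous and strictly log-concave, so the reviews have MLR. By dominated convergence, it tends in total variation to the exponential distribution with rate $\lambda$ as $\sigma\to0$.

For $0<\zeta<v$, let the prior be a mixture of three distributions:

- uniform on $[-2,-1]$, with weight $1-\delta-\delta^2$;
- uniform on $[v-\zeta,v+\zeta]$, with weight $\delta$;
- density $e^{-|q|/v}/(2v)$, with weight $\delta^2$.

Its density is positive, and $\mathbb E[Q\mid Q>0]=v$. The target has $\theta=0$.

Let $\phi$ be an implementing threshold policy, so $P(\phi,0)=\alpha$. Let $\phi^*$ accept when $\min_i s_i$ exceeds a cutoff chosen so that $P(\phi^*,0)=\alpha$. Both acceptance probabilities are nondecreasing in quality, so

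$$R(\phi)\ge\frac{m\delta}{P(\phi,v+\zeta)},\qquad R(\phi^*)\le\frac{m\delta}{P(\phi^*,v-\zeta)}+m\delta^2\rho.\tag{4}$$

We take limits using the following fact. Suppose $Z_n\to Z$ almost surely, $Z$ has no atoms, and $\Pr[Z_n>\tau_n]\to\alpha=\Pr[Z>\tau]$. Then the symmetric difference of $\{Z_n>\tau_n\}$ and $\{Z>\tau\}$ has vanishing probability, also under any absolutely continuous law. To see this, pass to a subsequence with $\tau_n\to\tau'\in[-\infty,\infty]$. The indicators converge almost surely, so $\Pr[Z>\tau']=\alpha$. Hence $\{Z>\tau'\}$ and $\{Z>\tau\}$ agree almost surely.

*First let $\delta\to0$.* Then $U$ converges pointwise to the posterior mean $U_-$ under the uniform prior on $[-2,-1]$. This function is strictly increasing in each score, so its distribution has no atoms. By the fact, we may replace $\phi$ by the event $\{U_->\tau\}$ that has probability $\alpha$ under quality $0$.

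For $\mathbf s\ge0$ and $q\in[-2,-1]$, the likelihood as a function of $q$ is proportional to

$$\exp(m\lambda q-\sigma e^{-kq}Y),\qquad Y=\sum_ie^{ks_i}.$$

The coefficient of $Y$ is strictly increasing in $q$. Hence, on the nonnegative orthant, $U_-$ is a strictly increasing function of $Y$.

*Next let $\sigma\to0$.* Under qualities $0$ and $v+\zeta$, the score vectors converge in total variation to shifted exponential vectors. Both limits lie in the orthant, and the second is absolutely continuous with respect to the first. So we may take the noise to be exponential and the acceptance event to be $\{Y>y\}$, still of probability $\alpha$ under quality $0$.

*Finally let $k\to\infty$.* Then $k^{-1}\ln Y\to\max_i s_i$. The event becomes $\{\max_i s_i>b\}$ with $e^{-\lambda b}=t$. The iterated limit of $P(\phi,v+\zeta)$ is therefore

$$h(te^{\lambda\zeta}/a)\le e^{\lambda\zeta}\alpha/a .$$

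As $\sigma\to0$, the cutoff of $\phi^*$ tends to $v$, and $P(\phi^*,v-\zeta)\to e^{-m\lambda\zeta}$. The ratio of the bounds in (4) thus has iterated limit at least $e^{-(m+1)\lambda\zeta}a/\alpha$. Choose $\zeta$ small, then $k$ large, then $\sigma$ small, and then $\delta$ small. ∎

### EC.4. Proof of Proposition 5

Let $L=\ln\rho$. The scores are $0,\dots,N$, where $N\le L$ is chosen below. Let $\beta_\theta(s)=e^{-\Delta s}/Z(\Delta)$, where $Z(\Delta)\in[1,N+1]$ is the normalizing constant. Choose $\Delta$ to solve

$$\Delta N+m\ln Z(\Delta)=L .$$

For large $L$, the intermediate value theorem gives a positive solution, and it satisfies $\Delta\ge L/(2N)$. Write $d(\mathbf s)=\sum_i s_i-N$. Under $\theta$, the vector $\mathbf s$ has probability $\alpha e^{-\Delta d(\mathbf s)}$.

Given functions $w_1,\dots,w_K$ on the scores, define

$$\beta_{q_j}(s)\propto e^{-\Delta s/2+w_j(s)},\qquad W_j(\mathbf s)=\sum_i w_j(s_i),\qquad M_j=\max_{d(\mathbf s)=0}W_j(\mathbf s).$$

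**Lemma EC.1.** *Suppose that:*

1. *each increment $w_j(s)-w_j(s-1)$ lies in $[-\Delta/4,\Delta/4]$ and is strictly increasing in $j$;*
2. *$\sum_j e^{W_j(\mathbf s)-M_j}\le3$ whenever $d(\mathbf s)=0$;*
3. *$K(N+1)^me^{-\Delta/4}\le1$.*

*Then $\beta_\theta,\beta_{q_1},\dots,\beta_{q_K}$ have MLR in this order. Moreover, every $\phi$ with $P(\phi,\theta)\le\alpha$ satisfies*

$$\sum_j\frac{P(\phi,q_j)}{\pi(q_j)}\le4 .$$

*Proof.* By condition 1, the log-ratio of any two consecutive distributions has positive increments. This is MLR.

Accepting only a vector that attains $M_j$ accepts $\theta$ with probability exactly $\alpha$. So $\pi(q_j)$ is at least the probability of that vector under $q_j$. Consequently,

$$\sum_j\frac{P(\phi,q_j)}{\pi(q_j)}\le\sum_{\mathbf s}\sum_j\phi(\mathbf s)\,e^{-\Delta d(\mathbf s)/2+W_j(\mathbf s)-M_j}.\tag{5}$$

The assumption on $\phi$ reads $\sum_{\mathbf s}\phi(\mathbf s)e^{-\Delta d(\mathbf s)}\le1$. By condition 2, the vectors with $d=0$ contribute at most $3$ to (5).

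Now suppose $d=d(\mathbf s)\ne0$. Then $\phi(\mathbf s)\le\min(1,e^{\Delta d})$, so $\phi(\mathbf s)e^{-\Delta d/2}\le e^{-\Delta|d|/2}$. Also, $|d|$ unit changes turn $\mathbf s$ into a vector with sum $N$, so $W_j(\mathbf s)-M_j\le\Delta|d|/4$. Each such term of (5) is therefore at most $e^{-\Delta/4}$. By condition 3, they total at most $1$. ∎

*Proof of Proposition 5.* Let $N=16n$. For integers $x\in(9n,10n]$ and $y\in(5n,6n]$, define

$$T_x(s)=\begin{cases}0,&s\le8n,\\ x-8n-|s-x|,&s>8n,\end{cases}\qquad S_y(s)=(n-|s-y|)_+ .$$

The increments of $T_x$ are $0$ up to $8n$, then $+1$ up to $x$, and then $-1$. Hence they are nondecreasing in $x$. The function $S_y$ vanishes outside $(4n,7n)$.

*Three or more reviews.* Take $n=\lfloor\sqrt{L/1280}\rfloor$, so that $\Delta\ge40n$. Number the $K=n^2$ pairs $(x,y)$ in increasing order of $y$, breaking ties in increasing order of $x$. For the $j$th pair, let

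$$w_j(s)=3T_x(s)+S_y(s)+\big(6(y-5n)+j/K\big)s .$$

The increments of $3T_x+S_y$ lie in $[-3,3]$. They are nondecreasing in $x$. When $y$ increases, the added slope of $6$ makes up for any decrease. The term $j/K$ makes the increase strict. Each increment of $w_j$ has absolute value at most $6n+4\le\Delta/4$, so condition 1 holds. Condition 3 holds for large $L$, because $n^2(16n+1)^me^{-10n}\to0$.

For condition 2, we may drop the linear term of $w_j$, since its total is constant on vectors with sum $N$. The vector $(x,y,N-x-y,0,\dots,0)$ then shows that

$$M_j\ge3(x-8n)+n\ge4n .$$

Take any $\mathbf s$ with sum $N$, sorted so that $s_1\ge s_2\ge\cdots$.

If $s_1\le8n$, at most three scores exceed $4n$, so $W_j(\mathbf s)\le3n$. The sum in condition 2 is then at most $n^2e^{-n}<1$.

If $s_1>8n$, the remaining scores sum to less than $8n$, so only $s_2$ among them can exceed $4n$. Hence $W_j(\mathbf s)=3T_x(s_1)+S_y(s_2)$, and

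$$M_j-W_j(\mathbf s)\ge3|s_1-x|+\min(n,|s_2-y|).$$

The sum in condition 2 is then at most

$$\Big(\sum_{i\in\mathbb Z}e^{-3|i|}\Big)\Big(\sum_{i\in\mathbb Z}e^{-|i|}+ne^{-n}\Big)<1.11\,(2.17+0.37)<3 .$$

*Two reviews.* Take $K=n=\lfloor L/(384\ln L)\rfloor$, so that $\Delta\ge12\ln L$. With $x=9n+j$, let $w_j(s)=3T_x(s)+js/K$. The increments are strictly increasing in $j$ and at most $4$ in absolute value. Also $K(N+1)^2\le L^3\le e^{\Delta/4}$. So conditions 1 and 3 hold for large $L$.

Drop the linear term again. The vector $(x,N-x)$ gives $M_j\ge3(x-8n)$. For a sorted vector with sum $N$, the gap $M_j-W_j(\mathbf s)$ is at least $3n$ if $s_1\le8n$, and at least $3|s_1-x|$ otherwise. Condition 2 follows.

*From acceptance probabilities to burden.* In either case, set $\theta=-1$, $q_1=v/2$ and $q_K=2v$. Choose $q_2<\dots<q_{K-1}$ so close to $v$ that

$$v_j:=\frac{v-(1-\alpha)q_j}{\alpha}\in(v/2,\,2v)\qquad\text{for }2\le j\le K-1 .$$

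Let $\phi$ implement the quality-maximizing target. By (F1) and Lemma EC.1, some $j$ in this range has $P(\phi,q_j)\le4\pi(q_j)/(K-2)$.

Define a prior that puts mass $1/2$ on $\theta$. Of the other half, put a fraction $1-\alpha$ on $q_j$. Spread the remaining fraction $\alpha$ over all positive qualities, with full support and mean $v_j$. This prior is admissible.

The policy $\psi_{q_j}$ accepts every positive quality with probability at least $\alpha$. For $\rho\ge2$, we therefore have

$$R(\psi_{q_j})\le\frac m2\Big(\frac1{\pi(q_j)}+1\Big)\le\frac m{\pi(q_j)},\qquad R(\phi)\ge\frac m{4P(\phi,q_j)} .$$

Hence $C\ge(K-2)/16$. Finally, $K\sim L/1280$ for $m\ge3$ and $K\sim L/(384\ln L)$ for $m=2$, which proves the proposition. ∎
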